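\documentclass[journal, onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dk}{d_{\mathrm{K}}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large{The Optimal Constant in the Lower Bound on the Total Variation Distance for the Poisson Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a sum of independent Bernoulli random variables with success probabilities $p_1,\ldots,p_n$ and mean $\lambda>0$. For every $\lambda$, we find the largest coefficient $K^\star(\lambda)$ such that the total variation distance between $W$ and the Poisson distribution with mean $\lambda$ is at least $K^\star(\lambda)\sum_i p_i^2$, whatever $n$ and the $p_i$ are. It is the coefficient of the classical first-order asymptotic formula, which is therefore a lower bound with no remainder term. It follows that the best constant in place of $1/32$ in the inequality of Barbour and Hall (1984) is $5/(3e^2)\approx 1/4.43$. The corresponding optimal constants for the Kolmogorov distance are also obtained.
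\end{abstract}

\section{Introduction}

The number of successes in many independent trials, each unlikely to succeed, is nearly Poisson distributed. Upper bounds on the error of this approximation have been refined for decades; see Barbour et al. (1992), Zacharovas and Hwang (2010) and Novak (2019). Our subject is the opposite question of how small the error can be.

Let $X_1,\ldots,X_n$ be independent Bernoulli random variables with $\mathbb{E}(X_i)=p_i\in[0,1]$, and write
\[
W\triangleq\sum_{i=1}^n X_i,\qquad \lambda\triangleq\sum_{i=1}^n p_i,\qquad \lambda_2\triangleq\sum_{i=1}^n p_i^2 .
\]
We assume that $\lambda>0$, denote the distribution of $W$ by $P_W$, and let $Z\sim\Po(\lambda)$. The Poisson probabilities are written $\pi_j(t)\triangleq e^{-t}t^j/j!$, with $\pi_j\triangleq0$ for $j<0$.

\begin{definition}
For distributions $P$ and $Q$ on the non-negative integers, the total variation and Kolmogorov distances are
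\[
\dtv(P,Q)\triangleq\sup_A|P(A)-Q(A)|=\frac12\sum_j|P(j)-Q(j)|,\qquad
\dk(P,Q)\triangleq\sup_k\Bigl|\sum_{j\le k}\bigl(P(j)-Q(j)\bigr)\Bigr| .
\]
\end{definition}

The order of magnitude of the error was settled with the Chen-Stein method.

\begin{theorem}[Barbour and Hall (1984)]
\label{thm:BH}
In the above setting, with $a\wedge b\triangleq\min\{a,b\}$,
\begin{equation}
\frac1{32}\Bigl(1\wedge\frac1\lambda\Bigr)\lambda_2\le\dtv(P_W,\Po(\lambda))\le\frac{1-e^{-\lambda}}{\lambda}\,\lambda_2 .
\label{eq:BH}
\end{equation}
\end{theorem}

Remark~3.2.2 of Barbour et al. (1992) states, without proof, that $\frac1{32}$ can be raised to $\frac1{14}$. Sason (2013) optimized the argument of Barbour and Hall over a three-parameter family of test functions. He obtained a lower bound $K_1(\lambda)\lambda_2$, where $K_1$ is evaluated numerically and is about $1/(10.54\,\lambda)$ for large $\lambda$. We know of no later improvement of this form that holds for all $p_i$.

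A second line of work concerns the asymptotics of the distance as $\lambda_2/\lambda\to0$; see Prokhorov (1953), Kerstan (1964), Deheuvels and Pfeifer (1986) and Roos (1999). It identifies the leading term, and it gives lower bounds after a remainder has been subtracted (see Section~2.1 of Novak (2019)). Such bounds are informative only when $\lambda_2/\lambda$ is small enough.

We prove that the leading term is itself a lower bound, for all $n$ and all $p_i$. This determines the best possible replacement for $K_1(\lambda)$ at every $\lambda$. The results are stated in Section~\ref{sec:results}, briefly discussed in Section~\ref{sec:outlook}, proved in Section~\ref{sec:proofs}, and compared with earlier bounds in Section~\ref{sec:comparison}.

\section{Lower Bounds with Optimal Constants}
\label{sec:results}

The steepest rise and the steepest fall of the Poisson probabilities are
\begin{equation}
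M_\pm(\lambda)\triangleq\max_j\bigl\{\pm\bigl(\pi_j(\lambda)-\pi_{j-1}(\lambda)\bigr)\bigr\}
=\frac{|\lambda-k_\pm|}{\lambda}\,\pi_{k_\pm}(\lambda),\qquad
k_\pm\triangleq\Bigl\lfloor\lambda+\tfrac12\mp\sqrt{\lambda+\tfrac14}\Bigr\rfloor .
\label{eq:M}
\end{equation}

\begin{theorem}
\label{thm:main}
In the setting of Theorem~\ref{thm:BH},
\begin{equation}
\dtv(P_W,\Po(\lambda))\ge K^\star(\lambda)\sum_{i=1}^np_i^2,\qquad
K^\star(\lambda)\triangleq\frac{M_+(\lambda)+M_-(\lambda)}2 .
\label{eq:main}
\end{equation}
More precisely, for each choice of sign,
\begin{equation}
\max_j\bigl\{\pm\bigl(\prob(Z\le j)-\prob(W\le j)\bigr)\bigr\}\ge\frac{M_\pm(\lambda)}2\sum_{i=1}^np_i^2 ,
\label{eq:onesided}
\end{equation}
and hence
\begin{equation}
\dk(P_W,\Po(\lambda))\ge\frac{\max\{M_+(\lambda),M_-(\lambda)\}}2\sum_{i=1}^np_i^2 .
\label{eq:kolm}
\end{equation}
For every fixed $\lambda>0$, the coefficients in \eqref{eq:main}--\eqref{eq:kolm} are the largest that are valid for all $n$ and all $p_1,\ldots,p_n$ with sum $\lambda$.
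\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:aux} and~\ref{sec:proofmain}.
\end{IEEEproof}

\begin{remark}
Equivalently, $K^\star(\lambda)=\frac14\sum_j|\pi_j(\lambda)-2\pi_{j-1}(\lambda)+\pi_{j-2}(\lambda)|$. This is the coefficient in the asymptotic formula of Deheuvels and Pfeifer (1986), so the fact that no larger coefficient can work is classical. What is new is that the inequalities hold.
\end{remark}

Minimizing over $\lambda$ gives the sharp form of the lower bound in \eqref{eq:BH}.

\begin{corollary}
\label{cor}
In the setting of Theorem~\ref{thm:BH},
\begin{align}
\dtv(P_W,\Po(\lambda))&\ge\frac5{3e^2}\Bigl(1\wedge\frac1\lambda\Bigr)\sum_{i=1}^np_i^2,\label{eq:corTV}\\
\dk(P_W,\Po(\lambda))&\ge\frac1{2\sqrt{2\pi e}}\Bigl(1\wedge\frac1\lambda\Bigr)\sum_{i=1}^np_i^2 .\label{eq:corK}
\end{align}
Neither constant can be increased. The first is approached at $\lambda=2$, and the second as $\lambda\to\infty$.
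\end{corollary}
\begin{IEEEproof}
See Section~\ref{sec:proofcor}.
\end{IEEEproof}

\section{Outlook}
\label{sec:outlook}

The coefficient $K^\star$ needs no numerical optimization, and it can replace $K_1$ wherever the latter serves as a lower bound, for instance in the entropy estimates of Sason (2012). Theorem~\ref{thm:main} is optimal among bounds that are proportional to $\lambda_2$ with a coefficient depending only on $\lambda$. We do not determine the minimal distance when $\lambda$ and $\lambda_2$ are both prescribed, and we do not alter the upper bound in \eqref{eq:BH}.

\section{Proofs of the New Bounds}
\label{sec:proofs}

The proof is variational. We take a worst counterexample to \eqref{eq:onesided} and perturb its success probabilities in pairs, an idea that goes back to Hoeffding (1956). Our objective is a maximum of two affine functionals, so Hoeffding's reduction does not apply directly. Instead, an extremal property of the Poisson distribution (Lemma~\ref{lem:inflection}) confines the counterexample to two explicit families, and these are then excluded.

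\subsection{Notation and Auxiliary Results}
\label{sec:aux}

\subsubsection*{Generating functions}
The coefficient of $z^j$ in a power series $g$ is denoted by $g_j$, with $g_j=0$ for $j<0$. Put $x\triangleq z-1$ and $B_a\triangleq1+ax$. Let $\cB$ be the class of probability generating functions
\[
g(z)=e^{\nu x}\prod_iB_{p_i},\qquad \nu\ge0,\quad p_i\in(0,1],\quad\sum_ip_i<\infty ,
\]
where the product may be empty, finite or infinite. We call the $p_i$ the \emph{parameters} of $g$, and $\nu$ its \emph{Poisson part}. Let $\cB_\lambda$ consist of the members with mean $\nu+\sum_ip_i=\lambda$. For $f\in\cB_\lambda$, put $\lambda_2(f)\triangleq\sum_ip_i^2=\lambda^2-f''(1)$. Differentiating the product gives two familiar Stein identities:
\begin{align}
\lambda f-zf'&=(1-z)\Bigl[\nu f+\sum_ip_i(1-p_i)\frac f{B_{p_i}}\Bigr],\label{eq:stein1}\\
f'-\lambda f&=(1-z)\sum_ip_i^2\,\frac f{B_{p_i}} .\label{eq:stein2}
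\end{align}

The Laguerre-P\'olya class consists of the locally uniform limits of real polynomials with only real zeros. It contains $\cB$, and it is closed under differentiation and under multiplication by real linear factors. A member $L$ with $L(0)\ne0$ has the form
\[
L(z)=L(0)\,e^{\alpha z-\beta z^2}\prod_i(1+o_iz)e^{-o_iz}
\]
with $\alpha,o_i$ real, $\beta\ge0$ and $\sum_io_i^2<\infty$ (see Chapter~VIII of Levin (1980)). With $m_1=\alpha$, $m_2=2\beta+\sum_io_i^2$ and $m_3=\sum_io_i^3$, it follows that
\begin{equation}
\frac{L'(0)}{L(0)}=m_1,\quad\frac{L''(0)}{L(0)}=m_1^2-m_2,\quad\frac{L'''(0)}{L(0)}=m_1^3-3m_1m_2+2m_3,\quad|m_3|\le m_2^{3/2}.
\label{eq:LP}
\end{equation}
Here $m_2>0$ unless $L(z)=L(0)e^{\alpha z}$. Applied to the derivatives of a member $h$ of the class, \eqref{eq:LP} gives Newton's inequalities
\begin{equation}
j\,h_j^2\ge(j+1)\,h_{j-1}h_{j+1},\qquad j\ge1 .
\label{eq:newton}
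\end{equation}
The support of $g\in\cB$ is an interval of integers. By \eqref{eq:newton}, the sequences $g_j$ and $g_j/\pi_j(t)$, for any $t>0$, are log-concave and hence unimodal.

\subsubsection*{Slopes}
Fix the sign $\eps\in\{+1,-1\}$ in \eqref{eq:onesided}, write $M$ for the corresponding function $M_\pm$, and put
\[
s_j(g)\triangleq\eps(g_j-g_{j-1}),\qquad\varphi_j(t)\triangleq s_j(e^{tx}),\qquad\xi_j\triangleq j+\eps\sqrt j .
\]
The points $\xi_j$ are defined for $j\ge0$ if $\eps=1$ and for $j\ge1$ if $\eps=-1$. They increase from $0$ to $\infty$. Direct calculation gives
\begin{equation}
\varphi_j(t)=-\eps\,\pi_j'(t)=\eps\,\pi_j(t)\,\frac{t-j}t,\qquad
\varphi_j'(t)=\varphi_{j-1}(t)-\varphi_j(t)=\eps\,\pi_j(t)\,\frac{j-(t-j)^2}{t^2}.
\label{eq:phi}
\end{equation}
Therefore $M(t)=\varphi_j(t)$ on $[\xi_j,\xi_{j+1}]$, and $M$ is non-increasing. This also verifies the closed form in \eqref{eq:M}.

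From now on, $\lambda$ is fixed and $k$ is defined by $\xi_k\le\lambda<\xi_{k+1}$. Put $d\triangleq\eps(\lambda-k)$. Then
\begin{equation}
d>0,\qquad M(\lambda)=\frac d\lambda\,\pi_k(\lambda),\qquad d^2\le\lambda+d .
\label{eq:d}
\end{equation}
The last inequality follows from $\lambda<\xi_{k+1}$ if $\eps=1$, and from $\lambda\ge\xi_k$ if $\eps=-1$. For $f\in\cB_\lambda$, let
\[
G_j(f)\triangleq\eps\sum_{i\le j}\bigl(\pi_i(\lambda)-f_i\bigr).
\]
We shall prove the following statement, which implies \eqref{eq:onesided}:
\begin{equation}
\max\{G_k(f),G_{k-1}(f)\}\ge\tfrac12M(\lambda)\,\lambda_2(f)\qquad\text{for all }f\in\cB_\lambda .
\label{eq:goal}
\end{equation}

The first lemma records two simple consequences of log-concavity. A result closely related to its part~(a) appears in D\"umbgen and Wellner (2020).

\begin{lemma}
\label{lem:basic}
(a) If $f\in\cB_\lambda$ is not Poisson, then $f_j>\pi_j(\lambda)$ for some $j\in\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$.

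(b) If $g\in\cB$, $s_j(g)>0$ and $s_{j-2}(g)>0$, then $s_{j-1}(g)>\min\{s_j(g),s_{j-2}(g)\}$.
\end{lemma}
\begin{IEEEproof}
(a) The linear interpolation of $j\mapsto\log(f_j/\pi_j(\lambda))$ is concave on the convex hull of the support. By Jensen's inequality, its value at $\lambda$ is at least $\sum_jf_j\log(f_j/\pi_j(\lambda))$, which is positive.

(b) Here $j\ge2$, and unimodality gives $s_{j-1}(g)\ge0$. Inequality \eqref{eq:newton} for $(1-z)g$ gives $s_{j-1}(g)^2>s_j(g)s_{j-2}(g)$.
\end{IEEEproof}

The next lemma is the main tool. Among the members of $\cB$ with an exact inflection at a given place, the Poisson distribution is the least steep.

\begin{lemma}
\label{lem:inflection}
Let $\mathcal S\triangleq\{g\in\cB:s_k(g)=s_{k-1}(g)>0\}$, with no restriction on the mean. Then $s_k(g)\ge M(\xi_k)\ge M(\lambda)$ for every $g\in\mathcal S$.
\end{lemma}
\begin{IEEEproof}
We may assume that $k\ge1$, and that $k\ge2$ if $\eps=-1$, since otherwise $\mathcal S$ is empty. For $g\in\mathcal S$ we have $g_{k-1}>0$ and
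\[
g_k=(1+y)g_{k-1},\qquad g_{k-2}=(1-y)g_{k-1},\qquad 0<\eps y\le1 .
\]
Moreover $ky^2\ge1$, by \eqref{eq:newton} if $k\ge2$, and because $y=1$ if $k=1$. We first establish three properties of every $g\in\mathcal S$.

\emph{(a) The Poisson part of $g$ is at most $2k$, and $s_k(g)$ is at least a positive constant depending only on $k$.}

The series $g'-\nu g$ has non-negative coefficients, so $\nu\le kg_k/g_{k-1}\le2k$. Take $\sigma=k(1+y)$ if $\eps=1$, and $\sigma=(k-1)/(1-y)$ if $\eps=-1$. In both cases $\sigma\in[\frac12,2k]$. The log-concave sequence $g_j/\pi_j(\sigma)$ has the same positive value at $k-1$ and at a neighbouring index. This value is its maximum, so it is at least~$1$. Thus $s_k(g)=|y|g_{k-1}\ge k^{-1/2}\min_{[1/2,2k]}\pi_{k-1}$.

\emph{(b) $(k+1)s_{k+1}(g)\le(k-1)s_k(g)$.}

With $Y\triangleq(k+1)g_{k+1}/g_{k-1}$ and $Y_0\triangleq k+1+2ky$, the claim reads $\eps(Y-Y_0)\le0$. If $y=-1$, then $Y\ge0\ge Y_0$. If $y=1$, then $g/z^{k-1}\in\cB$, so \eqref{eq:newton} gives $g_k^2\ge2g_{k-1}g_{k+1}$. Hence $Y\le2k+2\le Y_0$.

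Let $|y|<1$, so that $k\ge2$. Apply \eqref{eq:LP} to the derivative $L=g^{(k-2)}$, and put $\tau\triangleq\eps\sqrt{m_2}/m_1$. The successive ratios of $L(0),L'(0),L''(0),L'''(0)$ are $\frac{k-1}{1-y}$, $k(1+y)$ and $\frac Y{1+y}$. Consequently
\begin{equation}
1-\tau^2=\frac{k(1-y^2)}{k-1},\qquad\frac Y{k(1+y)^2}=\frac{1-3\tau^2+2m_3/m_1^3}{(1-\tau^2)^2}.
\label{eq:tau}
\end{equation}
The first relation shows that $|\tau|\le|y|$ and $Y_0=k(1+y)^2-(k-1)\tau^2$. In the second, use $\eps m_3/m_1^3\le\eps\tau^3$ and
\[
\frac{1-3\tau^2+2\tau^3}{(1-\tau^2)^2}=1-\frac{\tau^2}{(1+\tau)^2}.
\]
This gives
\[
\eps(Y-Y_0)\le\eps\tau^2\Bigl[k-1-\frac{k(1+y)^2}{(1+\tau)^2}\Bigr]
=\eps(k-1)\tau^2\Bigl[1-\frac{(1-\tau)(1+y)}{(1+\tau)(1-y)}\Bigr]\le0,
\]
where the last step holds because $\eps\tau\le\eps y$.

\emph{(c) $s_{k-2}(g)<s_{k-1}(g)$.}

The function $Q\triangleq\eps(1-z)^2g$ is in the Laguerre-P\'olya class, and $Q_j=s_j(g)-s_{j-1}(g)$. We have $Q_k=0$, and $Q_{k+1}<0$ by~(b). Since $\sum_{j<k}Q_j=s_{k-1}(g)>0$, there is a largest $j<k$ with $Q_j\ne0$. The derivative $L=Q^{(j)}$ is non-constant, with $L(0)\ne0$ and $L'(0)=0$. So \eqref{eq:LP} gives $Q_jQ_{j+2}<0$. This forces $j=k-1$ and $Q_{k-1}>0$, which is~(c).

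Now fix $g\in\mathcal S$. We deform it into a Poisson distribution by thinning it and adding an independent Poisson variable. Deformations of this type were used by Johnson (2007); ours preserves the inflection instead of the mean. Let
\[
h=h^{t,\eta}\triangleq g(1+tx)\,e^{\eta x}\in\cB,\qquad t\in[0,1],\quad\eta\ge0,
\]
and abbreviate $s_j=s_j(h)$. From $\partial_\eta h=xh$ and $t\,\partial_th=xh'-\eta xh$, we get
\begin{equation}
\partial_\eta s_j=s_{j-1}-s_j,\qquad t\,\partial_ts_j=(j-1)s_j-(j+1)s_{j+1}-\eta(s_{j-1}-s_j).
\label{eq:flow}
\end{equation}
The set $T\triangleq\{(t,\eta):h^{t,\eta}\in\mathcal S,\ s_k(h^{t,\eta})\le s_k(g)\}$ contains $(1,0)$, and it is compact by~(a). Choose $(t_0,\eta_0)\in T$ with $t_0$ minimal, and suppose that $t_0>0$.

Put $\Psi\triangleq s_k-s_{k-1}$. At $(t_0,\eta_0)$ we have $\partial_\eta\Psi=s_{k-1}-s_{k-2}>0$ by~(c). Hence $\Psi=0$ defines a smooth curve $\eta(t)$ through this point. If $\eta_0=0$, then at this point
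\[
t\,\partial_t\Psi=(k-1)s_k-(k+1)s_{k+1}+2s_k>0
\]
by~(b), so $\eta'(t_0)<0$. Thus, whether or not $\eta_0=0$, we have $\eta(t)>0$ and $h^{t,\eta(t)}\in\mathcal S$ for $t$ slightly smaller than $t_0$. On this part of the curve, \eqref{eq:flow} and~(b) give $\partial_\eta s_k=0$ and $\partial_ts_k\ge0$. These points therefore lie in $T$, contrary to the choice of $t_0$.

So $t_0=0$, and $e^{\eta_0x}\in\mathcal S$. By \eqref{eq:phi}, this means that $\eta_0=\xi_k$. Hence $s_k(g)\ge\varphi_k(\xi_k)=M(\xi_k)$.
\end{IEEEproof}

We use Lemma~\ref{lem:inflection} in the following form. For $g\in\cB$, define the affine functions
\begin{equation}
\begin{aligned}
\ell(t)&\triangleq s_k(B_tg)=(1-t)s_k(g)+t\,s_{k-1}(g),\\
\ell_-(t)&\triangleq s_{k-1}(B_tg)=(1-t)s_{k-1}(g)+t\,s_{k-2}(g).
\end{aligned}
\label{eq:ell}
\end{equation}

\begin{lemma}
\label{lem:peak}
If $g\in\cB$, $s_{k-1}(g)>0$ and $s_{k-1}(g)\ge\max\{s_k(g),s_{k-2}(g)\}$, then $\max\{\ell(t),\ell_-(t)\}\ge M(\lambda)$ for all $t\in[0,1]$.
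\end{lemma}
\begin{IEEEproof}
The function $\ell$ is non-decreasing, $\ell_-$ is non-increasing, and $\ell(1)=\ell_-(0)=s_{k-1}(g)$. They therefore meet at some $t_0\in[0,1]$, and their maximum is smallest there. The common value is positive. This is clear if $t_0\in\{0,1\}$; otherwise it holds because, by unimodality, one of $s_k(g)$ and $s_{k-2}(g)$ is non-negative. Now apply Lemma~\ref{lem:inflection} to $B_{t_0}g$.
\end{IEEEproof}

The last lemma gives a sufficient condition for \eqref{eq:goal}.

\begin{lemma}
\label{lem:tail}
Let $f\in\cB_\lambda$ have Poisson part $\nu$. Suppose that $s_k(f/B_p)\le M(\lambda)$ for every parameter $p<1$ of $f$, and that either $\nu=0$ or $s_k(f)\le M(\lambda)$. Then $f$ satisfies \eqref{eq:goal}.
\end{lemma}
\begin{IEEEproof}
Write $M=M(\lambda)$, $\pi_j=\pi_j(\lambda)$ and $\theta=\lambda_2(f)/\lambda$. We may assume that $\theta>0$. The coefficient of $z^k$ in \eqref{eq:stein1} gives
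\[
d\,f_k=\nu s_k(f)+\sum_ip_i(1-p_i)s_k(f/B_{p_i})\le\lambda(1-\theta)M .
\]
By \eqref{eq:d}, $f_k\le(1-\theta)\pi_k$. Lemma~\ref{lem:basic}(a) and the unimodality of $f_j/\pi_j$ extend this to $f_{k-\eps i}\le(1-\theta)\pi_{k-\eps i}$ for all $i\ge0$. The sum $\sum_{i\ge0}(\pi_{k-\eps i}-f_{k-\eps i})$ equals $G_k(f)$ if $\eps=1$, and $G_{k-1}(f)$ if $\eps=-1$. So the left side of \eqref{eq:goal} is at least $\theta\sum_{i\ge0}\pi_{k-\eps i}$.

By the definition of $M$, we have $\pi_{k-\eps i}\ge(\pi_k-iM)_+$. The trapezoidal rule overestimates the integral of a convex function, so \eqref{eq:d} yields
\[
\sum_{i\ge0}\pi_{k-\eps i}\ge\frac{\pi_k}2+\frac{\pi_k^2}{2M}=\frac{\lambda M}2\cdot\frac{\lambda+d}{d^2}\ge\frac{\lambda M}2 .
\]
Multiplying by $\theta$ gives \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

\subsubsection*{Step 1. A worst counterexample}
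Suppose that \eqref{eq:goal} is false. Then there is a constant $c$ with $0<c<M(\lambda)$ such that $\max\{H_k,H_{k-1}\}$ takes a negative value on $\cB_\lambda$, where
\[
H_j(f)\triangleq G_j(f)-\frac c2\,\lambda_2(f).
\]
Identify $\cB_\lambda$ with the set of non-increasing sequences $(p_i)$ in $[0,1]$ with sum at most $\lambda$. This set is compact in the product topology. Since $p_i\le\lambda/i$, the function $f=e^{\lambda x}\prod_iB_{p_i}e^{-p_ix}$ depends continuously on the sequence, in the sense of locally uniform convergence. Hence $\max\{H_k,H_{k-1}\}$ attains a negative minimum.

Let $f$ be a minimizer, with Poisson part $\nu$. It violates \eqref{eq:goal}, so it is not Poisson. Call $j\in\{k-1,k\}$ \emph{active} if $G_j(f)=\max\{G_k(f),G_{k-1}(f)\}$, and note that
\begin{equation}
G_k(f)-G_{k-1}(f)=\eps\bigl(\pi_k(\lambda)-f_k\bigr).
\label{eq:active}
\end{equation}

Consider the finite sums
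\[
\dot f=f\sum_a\Bigl(\frac{\alpha_ax}{B_a}-\frac{\gamma_ax^2}{B_a^2}\Bigr),
\]
where $a$ runs over $0$ and the distinct parameter values of $f$, subject to the following conditions:
\begin{itemize}
\item $\sum_a\alpha_a=0$, $\alpha_1\le0$ if $1$ is a parameter, and $\alpha_0\ge0$ if $\nu=0$;
\item $\gamma_a\ge0$, and $\gamma_a=0$ unless either $a\in(0,1)$ is a repeated parameter or $a=0<\nu$.
\end{itemize}
These sums form a convex cone $\mathcal C$.

Each $\dot f\in\mathcal C$ is the derivative at $t=0+$ of a curve in $\cB_\lambda$ that starts at $f$. For $a>0$ with $\gamma_a=0$, replace one copy of $a$ by $a+\alpha_at$. For $a>0$ with $\gamma_a>0$, replace two copies by $a+\frac12\alpha_at\pm\sqrt{\gamma_at}$. Finally, add a parameter $\sqrt{2\gamma_0t}$ and replace $\nu$ by $\nu+\alpha_0t-\sqrt{2\gamma_0t}$. For small $t>0$ the result lies in $\cB_\lambda$, and it equals $f+t\dot f+o(t)$ locally uniformly.

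The functional $H_j$ is affine. Its linear part $\dot H_j$ satisfies $\dot H_j(x^2g)=c-s_j(g)$ for $g\in\cB$. By minimality, the convex cone of vectors $(\dot H_j(\dot f))_{j\text{ active}}$, $\dot f\in\mathcal C$, misses the open negative orthant. A separating hyperplane provides $w\in[0,1]$ such that $(1-w)\dot H_k+w\dot H_{k-1}\ge0$ on $\mathcal C$, and
\begin{equation}
w<1\ \Rightarrow\ k\text{ is active},\qquad w>0\ \Rightarrow\ k-1\text{ is active}.
\label{eq:w}
\end{equation}
Put
\[
\Lambda(g)\triangleq(1-w)s_k(g)+w\,s_{k-1}(g)=s_k(B_wg).
\]
Since $x/B_a-x/B_b=(b-a)x^2/(B_aB_b)$, we may take $\dot f=\pm x^2f/(B_aB_b)$ in the following cases.
\begin{itemize}
\item[(I)] If $b$ is a parameter, and $a<b$ is a parameter or $0$, then $\Lambda\bigl(f/(B_aB_b)\bigr)\le c$.
\item[(II)] If $a,b<1$ are two parameters (distinct factors, possibly of equal value), then $\Lambda\bigl(f/(B_aB_b)\bigr)\ge c$. When $\nu>0$, either or both of $a,b$ may also be $0$.
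\end{itemize}

\subsubsection*{Step 2. The form of the minimizer}
We show that one of the following holds:
\begin{align}
f&=z^nB_a\,e^{\nu x},&&\nu>0,\quad n\ge0,\quad0<a\le1;\label{eq:famA}\\
f&=B_aB_b^n,&&n\ge1,\quad0\le a<b\le1.\label{eq:famB}
\end{align}
In Steps 2--4, $n$ denotes the exponent in these formulas.

Let $\nu>0$, and suppose that $f$ has two parameters $a,b<1$. Use \eqref{eq:ell} with $g=B_wf/(B_aB_b)$. By (I) and (II),
\[
s_k(g)\ge c,\qquad\ell(a)=\Lambda(f/B_b)=c,\qquad(1-b)\ell(a)+b\,\ell_-(a)=\Lambda(f)\ge c .
\]
The first two relations give $s_{k-1}(g)\le c$. The last two give $\ell_-(a)\ge c$, and hence $s_{k-2}(g)\ge c$. This contradicts Lemma~\ref{lem:basic}(b). So at most one parameter is less than $1$, and \eqref{eq:famA} holds.

Let $\nu=0$, and suppose that \eqref{eq:famB} fails. Then $f$ has three parameters $a_1\le a_2<b$. Use \eqref{eq:ell} with $g=B_wf/(B_{a_1}B_{a_2}B_b)$. By (I) and (II), $\ell(a_2)\le c\le\ell(b)$. Hence $s_{k-1}(g)\ge s_k(g)$ and $s_{k-1}(g)\ge c$. Also, by (I),
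\[
c\ge\Lambda(f/B_{a_1})=(1-a_2)\ell(b)+a_2\,\ell_-(b)=(1-b)\ell(a_2)+b\,\ell_-(a_2).
\]
The first expression gives $\ell_-(b)\le c$, so $s_{k-2}(g)\le s_{k-1}(g)$. The second gives $\ell_-(a_2)\le c$, because either $b=1$ or, by (II), $\ell(a_2)=c$. Thus $g$ satisfies the hypotheses of Lemma~\ref{lem:peak}, but violates its conclusion at $t=a_2$. So \eqref{eq:famB} holds.

\subsubsection*{Step 3. Exclusion of \eqref{eq:famA}}
Here $\nu=\lambda-n-a$. Put $V\triangleq z^ne^{\nu x}$ and
\begin{equation}
U_j\triangleq s_j(V)=\varphi_{j-n}(\nu)=\eps\,V_j\,\frac{\lambda-a-j}\nu .
\label{eq:U}
\end{equation}
By (I) and (II), $\Lambda(V)\le c\le\Lambda(f)$. As $f=(1-a)V+azV$, we get $\Lambda(zV)\ge c$. Thus
\begin{equation}
(1-w)U_k+wU_{k-1}\le c\le(1-w)U_{k-1}+wU_{k-2}.
\label{eq:sandwich}
\end{equation}
Suppose that $U_k>U_{k-1}$. Then \eqref{eq:sandwich} forces $w>0$ and $U_{k-1}\le c\le U_{k-2}$. Moreover $U_k>0$, since \eqref{eq:U} gives $U_{k-1}\ge0$ if $\eps=1$, and $U_k>0$ if $\eps=-1$. This contradicts Lemma~\ref{lem:basic}(b). Therefore
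\begin{equation}
U_k\le U_{k-1},\qquad U_k\le c .
\label{eq:Uk}
\end{equation}
We next show, for each sign, that $k$ is active and $n=0$.

\emph{The case $\eps=-1$.} If $U_{k-1}\le c$, then $s_k(f)\le c$, and Lemma~\ref{lem:tail} shows that $f$ satisfies \eqref{eq:goal}. So $U_{k-1}>c$, and $w<1$ by \eqref{eq:sandwich}. Thus $k$ is active, and \eqref{eq:active} gives $f_k\ge\pi_k(\lambda)=\lambda M(\lambda)/d$. On the other hand,
\[
f_k=V_k+aU_k=U_k\Bigl(\frac\nu{d+a}+a\Bigr)<M(\lambda)\Bigl(\frac{\lambda-n-a}{d+a}+a\Bigr).
\]
Combining the two bounds gives $a(\lambda+d-d^2)+d(n-a^2)<0$. By \eqref{eq:d}, $n<a^2\le1$, so $n=0$.

\emph{The case $\eps=1$.} Put $m\triangleq k-n$. Since $\Lambda(zV)>0$, we have $m\ge1$. By \eqref{eq:phi}, the inequality $U_k\le U_{k-1}$ implies $\nu\le\xi_m$. Also
\begin{equation}
\nu\ge\xi_k-n-1=m-1+\sqrt k\ge\xi_{m-1}.
\label{eq:nu}
\end{equation}
Hence $U_{k-1}=\varphi_{m-1}(\nu)=M(\nu)\ge M(\lambda)>c$. Again $w<1$, and $k$ is active.

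Suppose that $n\ge1$, and write $\xi=\xi_{m+1}$. Then $\xi\le\xi_k\le\lambda$, and \eqref{eq:nu} gives $m\le\xi-2\le\nu\le\xi_m$. As $\varphi_m$ increases on $[m,\xi_m]$, we have $U_k\ge\varphi_m(\xi-2)$. With $r=\sqrt{m+1}$,
\[
\xi-m=r+1,\qquad\xi(\xi-2)=m\,r(r+2)\ge m(\sqrt m+1)^2 .
\]
Now use $\varphi_m(t)=e^{-t}t^{m-1}(t-m)/m!$ and the inequality $\log(v/u)\le(v-u)/\sqrt{uv}$ for $0<u<v$:
\[
\log\frac{\varphi_m(\xi)}{\varphi_m(\xi-2)}=-2+(m-1)\log\frac\xi{\xi-2}+\log\frac{r+1}{r-1}
\le-2+\frac{2(m-1)}{\sqrt m(\sqrt m+1)}+\frac2{\sqrt m}=0 .
\]
So $U_k\ge\varphi_m(\xi)=M(\xi)\ge M(\lambda)$, contrary to \eqref{eq:Uk}. Hence $n=0$.

\emph{Conclusion for both signs.} Now $f=B_ae^{\nu x}$ with $\nu=\lambda-a$, and $\varphi_k(\nu)\le c<\varphi_k(\lambda)$. By \eqref{eq:phi}, the derivative of $\varphi_k$ can change sign on $[\nu,\lambda]$ only at $\xi_k$, and only from positive to negative. Indeed, $\lambda<k$ if $\eps=-1$, and $\nu\ge k$ by \eqref{eq:nu} if $\eps=1$. Therefore $\varphi_k\ge\varphi_k(\nu)$ on $[\nu,\lambda]$, with strict inequality near $\lambda$. Since $f_k=\pi_k(\nu)-\eps a\varphi_k(\nu)$, we obtain from \eqref{eq:phi} and \eqref{eq:active} that
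\[
G_k(f)-G_{k-1}(f)=\int_\nu^\lambda\bigl(\varphi_k(\nu)-\varphi_k(t)\bigr)\,\mathrm dt<0 .
\]
This contradicts the fact that $k$ is active.

\subsubsection*{Step 4. Exclusion of \eqref{eq:famB}}
Again the two signs are treated separately.

\emph{The case $\eps=1$.} It suffices to prove that $f_k<\pi_k(\lambda)$. Indeed, $k-1$ is then inactive, so $w=0$. By (I), $s_k(f/B_p)\le c$ for every parameter $p$, and Lemma~\ref{lem:tail} gives a contradiction.

For $k=0$, the claim follows from $1-p<e^{-p}$. Let $k\ge1$. For $t\in(0,b]$, put
\[
N=\lfloor\lambda/t\rfloor,\qquad\alpha=\lambda-Nt\in[0,t),\qquad F^t=B_\alpha B_t^N .
\]
This is a continuous curve with $F^b=f$, and $F^t\to e^{\lambda x}$ as $t\to0$. On an open interval where $N$ is constant,
\[
\partial_tF^t=-N(t-\alpha)\,x^2B_t^{N-1}=-\frac{t-\alpha}{N+1}\,\partial_t^2B_t^{N+1}.
\]
Put $D\triangleq(N+1)t-k$, so that $D>\lambda-k\ge\sqrt k\ge1$. Differentiating the binomial probability twice gives
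\[
\partial_t^2\bigl(B_t^{N+1}\bigr)_k=\bigl(B_t^{N+1}\bigr)_k\,\frac{(1-t)(D^2-k)+tD(D-1)}{t^2(1-t)^2}>0 .
\]
Hence $(F^t)_k$ is strictly decreasing in $t$, which proves the claim.

\emph{The case $\eps=-1$.} Put $A\triangleq B_b^{n-1}$, and use \eqref{eq:ell} with $g=A$. Let $J=[0,b]$ if $a>0$, and $J=\{0\}$ if $a=0$. By (I), the affine function $(1-w)\ell+w\ell_-$ is at most $c$ at the endpoints of $J$, and hence on all of $J$. Each quotient $f/B_p$ by a parameter factor equals $B_tA$ for some $t\in J$. Since $f$ violates \eqref{eq:goal}, Lemma~\ref{lem:tail} provides $t\in J$ with $\ell(t)>c$. Consequently $w>0$ and $\ell_-(t)\le c$.

Suppose that $s_k(A)\le s_{k-1}(A)$. Then $s_{k-1}(A)\ge\ell(t)>c\ge\ell_-(t)$, so $s_{k-2}(A)<s_{k-1}(A)$. Moreover $\ell$ and $\ell_-$ meet in $[0,t]$, at a value not exceeding $c$. This contradicts Lemma~\ref{lem:peak}. Hence $s_{k-1}(A)<s_k(A)$, which gives $s_{k-1}(A)\le\Lambda(A)$ and $\ell(t)\le s_k(A)$. Since $k-1$ is active, we have arrived at
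\begin{equation}
s_{k-1}(A)\le c<s_k(A),\qquad f_k\le\pi_k(\lambda).
\label{eq:last}
\end{equation}
We show that \eqref{eq:last} implies $s_{k-1}(A)\ge M(\lambda)$, which is absurd.

Put $V\triangleq B_b^n$, $\mu\triangleq nb$, $u\triangleq k-\mu$ and $N\triangleq n-k+1$. As $s_k(A)>0$, we have $A_{k-1}>0$, so $N\ge1$. Since $\mu\le\lambda<k$, it follows that $b<1$ and $f_k>0$.

We claim that $u>1$. By \eqref{eq:last}, Lemma~\ref{lem:basic}(a) and log-concavity, the ratio $f_j/\pi_j(\lambda)$ is larger at $k-1$ than at $k$. That is, $kf_k<\lambda f_{k-1}$. If $nb\ge k-1$, however, the coefficients of $A$ are non-decreasing up to the index $k-1$, and so are those of every $B_tA$. Then \eqref{eq:stein2} gives $kf_k\ge\lambda f_{k-1}$. This proves the claim, so $1<u<k$.

By \eqref{eq:stein1} applied to $V$, and by the formula for binomial probabilities,
\begin{equation}
s_j(A)=\frac{(j-\mu)V_j}{\mu(1-b)},\qquad\frac{V_{k-1}}{V_k}=\frac{k(1-b)}{Nb}=\frac k\mu\Bigl(1+\frac{u-1}N\Bigr).
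\label{eq:bin}
\end{equation}
So $s_{k-1}(A)<s_k(A)$ reads $k(u-1)\bigl(1+\frac{u-1}N\bigr)<u(k-u)$. Dropping the term $\frac{u-1}N$ on the left, or replacing $k-u$ by $k$ on the right, gives respectively
\begin{equation}
\chi\triangleq k-u^2>0,\qquad(u-1)^2<N .
\label{eq:chi}
\end{equation}
In particular $\xi_k<\mu\le\lambda$. Hence $\varphi_k(\mu)=M(\mu)$, and $\pi_k$ is concave on $[\mu,\lambda]$ by \eqref{eq:phi}. Put $R\triangleq V_k/\pi_k(\mu)$. By \eqref{eq:bin}, $V_{k-1}\ge R\,\pi_{k-1}(\mu)$, and so
\[
f_k=(1-a)V_k+aV_{k-1}\ge R\bigl(\pi_k(\mu)+a\pi_k'(\mu)\bigr)\ge R\,\pi_k(\lambda).
\]
Thus $R\le1$ by \eqref{eq:last}.

To bound $R$ from below, let
\[
S\triangleq\sum_{i=0}^{k-1}(i-\mu)_+=\sum_{i=1}^k(u-i)_+>0 .
\]
As a function of $u\in[1,k]$, this sum is convex, with endpoint values $0$ and $k(k-1)/2$. It is at most $1$ for $u\le2$, and at most $(u-1)+(u-2)(u-1)=(u-1)^2$ for $u\ge2$. Together with \eqref{eq:chi}, this shows that
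\begin{equation}
2S\le k(u-1),\qquad S\le N .
\label{eq:S}
\end{equation}
Since $R=e^\mu(1-b)^n\prod_{i=0}^{k-1}\frac{n-i}{n-\mu}$,
\[
\log R=\sum_{i=0}^{k-1}\int_i^\mu\frac{\mathrm dt}{n-t}-\int_0^\mu\frac{t\,\mathrm dt}{n-t}
=\int_0^\mu\frac{\lceil t\rceil-t}{n-t}\,\mathrm dt-\sum_{\mu<i<k}\int_\mu^i\frac{\mathrm dt}{n-t}.
\]
Here $\int_0^\mu(\lceil t\rceil-t)\,\mathrm dt=\sum_{i=0}^{k-1}(\mu-i)_+-\mu^2/2=S+\chi/2$. With $y\triangleq n/N$ and $y_0\triangleq1+\chi/(2S)$, we therefore have
\[
\log R\ge\frac{S+\chi/2}n-\frac SN=\frac Sn\,(y_0-y).
\]
As $R\le1$, the difference $y_0-y$ is non-positive. So $S\le N$ gives
\[
\log R\ge\frac{y_0}y-1\ge\log\frac{y_0}y .
\]
Combining this with \eqref{eq:S},
\[
R\,\frac nN\ge y_0\ge1+\frac\chi{k(u-1)}=\frac{u\mu}{k(u-1)} .
\]
Finally, \eqref{eq:bin} and $\varphi_k(\mu)=\pi_k(\mu)u/\mu$ yield
\[
s_{k-1}(A)=R\,\frac nN\cdot\frac{k(u-1)}{u\mu}\,\varphi_k(\mu)\ge M(\mu)\ge M(\lambda).
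\]
This contradicts \eqref{eq:last}. Both families have now been excluded, so \eqref{eq:goal} holds.

\subsubsection*{Step 5. The distances and their optimality}
Inequality \eqref{eq:goal}, for the two signs, gives \eqref{eq:onesided} and \eqref{eq:kolm}. Let $j_+$ and $j_-$ attain the two maxima in \eqref{eq:onesided}. The probabilities that $W$ and $Z$ assign to the interval $(\min\{j_+,j_-\},\max\{j_+,j_-\}]$ differ by the sum of these maxima. This proves \eqref{eq:main}.

For optimality, take $p_i=\lambda/n$ for $1\le i\le n$, so that $\lambda_2=\lambda^2/n$. As $n\to\infty$,
\[
\frac{(1+\lambda x/n)^n-e^{\lambda x}}{\lambda_2}\longrightarrow-\frac12\,x^2e^{\lambda x}
\]
uniformly on $|z|=2$. By Cauchy's estimates, the coefficient sequences converge in $\ell^1$. The partial sums of the coefficients of $x^2e^{\lambda x}$ are $\pi_j(\lambda)-\pi_{j-1}(\lambda)$. By \eqref{eq:phi}, they rise from $0$ to $M_+(\lambda)$, fall to $-M_-(\lambda)$, and rise again to $0$. In particular, the coefficients have $\ell^1$-norm $2M_+(\lambda)+2M_-(\lambda)$. Hence the ratio of the two sides tends to $1$ in each of \eqref{eq:main}--\eqref{eq:kolm}. Theorem~\ref{thm:main} is proved.

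\subsection{Proof of Corollary~\ref{cor}}
\label{sec:proofcor}

Put $\kappa\triangleq1/\sqrt{2\pi e}=0.2419\ldots$. Between two consecutive points $j\pm\sqrt j$, the function $\lambda M_\pm(\lambda)$ has the form $|\lambda-j|\,\pi_j(\lambda)$ and is log-concave. It is therefore at least the smaller of its two endpoint values. For $j\ge1$ (upper sign) and $j\ge2$ (lower sign), these values are
\[
\beta_j^\pm\triangleq\sqrt j\,\pi_j(j\pm\sqrt j).
\]
In Stirling's formula $j!=\sqrt{2\pi j}\,(j/e)^je^{\delta_j}$, the term $\delta_j$ is decreasing and $0<\delta_j<1/(12j)$. With $v=j^{-1/2}$,
\[
\log\frac{\beta_j^\pm}\kappa=-\delta_j\pm\frac v3-\frac{v^2}4\pm\frac{v^3}5-\cdots .
\]
Hence $\beta_j^-$ increases with $j$, and $\beta_j^+\ge\kappa e^{v(1-v)/3}\ge\kappa$. Also $\beta_j^\pm\to\kappa$, so the monotonicity of $M_\pm$ gives $\lambda M_\pm(\lambda)\to\kappa$ as $\lambda\to\infty$.

It follows that $\lambda M_+(\lambda)\ge\kappa$ for $\lambda\ge2$. For $\lambda\le2$ we have $M_+(\lambda)=e^{-\lambda}$, so $\max\{1,\lambda\}M_+(\lambda)\ge2e^{-2}>\kappa$. Now \eqref{eq:corK} follows from \eqref{eq:kolm}, and its optimality follows from that of \eqref{eq:kolm} on letting $\lambda\to\infty$.

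We turn to \eqref{eq:corTV}. For $\lambda\le1$, we have $K^\star(\lambda)\ge K^\star(1)=\frac3{4e}>\frac5{3e^2}$. For $\lambda\ge1$, we must show that
\begin{equation}
\lambda M_+(\lambda)+\lambda M_-(\lambda)\ge\frac{10}{3e^2}=0.4511\ldots
\label{eq:num}
\end{equation}

On $[1,2]$, the bound $M_-\ge\pi_2-\pi_3$ shows that the left side is at least $q(\lambda)\triangleq e^{-\lambda}(\lambda+\lambda^3/2-\lambda^4/6)$. On this interval,
\[
\bigl(e^\lambda q'(\lambda)\bigr)'=-1+3\lambda-\tfrac72\lambda^2+\tfrac23\lambda^3\le-1+3\lambda-\tfrac{13}6\lambda^2<0 .
\]
So $q$ has its minimum at an endpoint, and $q(1)=\frac4{3e}>\frac{10}{3e^2}=q(2)$.

For $\lambda\ge2$, we use the values
\begin{align*}
\beta_1^+&=2e^{-2}=0.2706\ldots,&\beta_2^+&>0.271,&\beta_3^+&>0.269,&\beta_4^+&>0.267,\\
\beta_4^-&=\tfrac43e^{-2},&\beta_5^-&>0.189,&\beta_9^-&>0.206,&\beta_{16}^-&>0.217,
\end{align*}
together with $\beta_j^+\ge\kappa e^{2/27}>0.260$ for $4\le j\le9$. They give the following lower bounds.
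\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
Range of $\lambda$&$[2,5-\sqrt5]$&$[5-\sqrt5,6]$&$[6,12]$&$[12,\infty)$\\\hline
$\lambda M_+(\lambda)\ge$&$2e^{-2}$&$0.267$&$0.260$&$0.241$\\
$\lambda M_-(\lambda)\ge$&$\frac43e^{-2}$&$0.189$&$0.206$&$0.217$
\end{tabular}
\end{center}
Each column sums to at least $10/(3e^2)$, which proves \eqref{eq:num}. Equality holds at $\lambda=2$, so the constant in \eqref{eq:corTV} is optimal by Theorem~\ref{thm:main}. Corollary~\ref{cor} is proved.

\section{A Comparison with Earlier Bounds}
\label{sec:comparison}

By Theorem~\ref{thm:main}, $K^\star(\lambda)$ is the infimum of $\dtv(P_W,\Po(\lambda))/\lambda_2$ over all Bernoulli sums with mean $\lambda$. It is therefore at least as large as any other valid coefficient, including those of Barbour and Hall (1984) and Sason (2013). Following Sason, we measure the gain by dividing the upper bound in \eqref{eq:BH} by each lower bound.

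\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccccc}
Lower bound&$\lambda\to0$&$\lambda=1$&$\lambda=2$&$\lambda=6$&$\lambda\to\infty$\\\hline
Barbour and Hall (1984)&$32$&$20.23$&$27.67$&$31.92$&$32$\\
Sason (2013), closed form&$20.60$&$19.72$&$18.05$&$13.96$&$10.54$\\
Theorem~\ref{thm:main}&$1$&$2.29$&$3.83$&$4.21$&$4.13$
\end{tabular}
\end{center}

By Corollary~\ref{cor}, the ratio in the last row is less than $3e^2/5<4.44$ for every $\lambda$. Sason's numerically optimized coefficient $K_1$ improves on his closed form mainly for small $\lambda$, and he reports no improvement for $\lambda\ge20$. He places it within a factor of $1.69$ of the exact value as $\lambda\to0$, and a factor of $2.55$ below the exact asymptotic value for large $\lambda$. Theorem~\ref{thm:main} removes both losses.

The constant $5/(3e^2)\approx0.2256$ is smaller than the constant $1/\sqrt{2\pi e}\approx0.2420$ in the large-$\lambda$ asymptotics of Prokhorov (1953) and Deheuvels and Pfeifer (1986). The latter is thus not a valid constant in \eqref{eq:corTV}. There is a parallel for upper bounds: Roos (2001) showed that the best coefficient of the leading term $\lambda_2/\lambda$ is $3/(4e)\approx0.2759$, which is the value of $\lambda K^\star(\lambda)$ at $\lambda=1$. Corollary~\ref{cor} shows that the lower bound is governed by the value of the same function at $\lambda=2$.

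\section*{References}
{\footnotesize\noindent
Barbour, A.D., Hall, P., 1984. On the rate of Poisson convergence. Mathematical Proceedings of the Cambridge Philosophical Society~95, 473--480.\\
Barbour, A.D., Holst, L., Janson, S., 1992. Poisson Approximation. Oxford University Press.\\
Deheuvels, P., Pfeifer, D., 1986. A semigroup approach to Poisson approximation. Annals of Probability~14, 663--676.\\
D\"umbgen, L., Wellner, J.A., 2020. The density ratio of Poisson binomial versus Poisson distributions. arXiv:1910.03444.\\
Hoeffding, W., 1956. On the distribution of the number of successes in independent trials. Annals of Mathematical Statistics~27, 713--721.\\
Johnson, O., 2007. Log-concavity and the maximum entropy property of the Poisson distribution. Stochastic Processes and their Applications~117, 791--802.\\
Kerstan, J., 1964. Verallgemeinerung eines Satzes von Prochorow und Le Cam. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete~2, 173--179.\\
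Levin, B.Ja., 1980. Distribution of Zeros of Entire Functions, revised edition. American Mathematical Society.\\
Novak, S.Y., 2019. Poisson approximation. arXiv:1901.01847.\\
Prokhorov, Yu.V., 1953. Asymptotic behavior of the binomial distribution. Uspekhi Matematicheskikh Nauk~8, 135--142.\\
Roos, B., 1999. Asymptotics and sharp bounds in the Poisson approximation to the Poisson-binomial distribution. Bernoulli~5, 1021--1034.\\
Roos, B., 2001. Sharp constants in the Poisson approximation. Statistics and Probability Letters~52, 155--168.\\
Sason, I., 2012. Entropy bounds for discrete random variables via coupling. arXiv:1209.5259.\\
Sason, I., 2013. Improved lower bounds on the total variation distance for the Poisson approximation. Statistics and Probability Letters~83. arXiv:1301.7504.\\
Zacharovas, V., Hwang, H.-K., 2010. A Charlier-Parseval approach to Poisson approximation and its applications. Lithuanian Mathematical Journal~50, 88--119.
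}

\end{document}
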